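# Anytime-Valid Linear Models by Comparing Two Gaussian Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential $F$-test of Lindon, Ham, Tingley and Bojinov allows a Gaussian linear model to be tested after every observation, with a Type I error guarantee that holds whatever the nuisance coefficients and residual variance. Existing proofs compute the law of a scale-free reduction of the data, recognize the test statistic as a likelihood ratio, deduce that it is a martingale, and apply Ville's inequality. We give a simpler proof of the full theorem. At each sample size, the rejection region is exactly the set on which one Gaussian density is at most $\alpha$ times another, provided the scale of the second is suitably chosen. That scale changes with the sample size, but it has no effect on the probability of a first rejection. Summing over first rejection times finishes the argument. The only tools are the formula for a Gaussian density and elementary least squares algebra.

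**Keywords:** Anytime-Valid Inference, Sequential $F$-Tests, Confidence Sequences, Nuisance Parameters, Change of Measure

## 1 Introduction

### 1.1 Linear Models under Continuous Monitoring

An experimenter who fits a regression to accumulating data would like to stop as soon as the evidence is clear. Repeating the classical $F$-test does not permit this, because each look is a new opportunity for a false rejection. Lindon et al. (2023) supply a replacement statistic $B_n$, computed from ordinary regression output. Their main result, Theorem 3.6, says that under the null hypothesis $B_n$ stays below $\alpha^{-1}$ forever with probability at least $1-\alpha$. Their exact sequential $t$-tests, $p$-values and confidence sequences all follow from it.

The obstacle in proving this theorem is the unknown residual variance. Nuisance coefficients can be removed by a projection, which leaves the data Gaussian. The variance is usually removed by a normalization, which does not, and one must then work out the distribution of what remains.

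### 1.2 Contributions and Paper Outline

We prove the theorem without normalizing the data. Since the test ignores scale, we may compare the null with an alternative of whatever scale we like, and we may choose differently at each sample size. For the right choice, rejection is a pointwise inequality between two Gaussian densities. The proof evaluates no integral and uses no maximal invariant, Haar measure, $t$ or angular distribution, or martingale. It covers any number of tested and nuisance coefficients, any positive definite mixture precision, and any fixed sequence of covariates.

Section 2 reviews earlier proofs and the ideas we borrow. Section 3 states the theorem, and Section 4 proves it, with one matrix calculation placed in Appendix A.1. The asymptotic results of Lindon et al. (2023) are separate statements that we do not treat.

## 2 Proofs of Anytime Validity - A Review

Suppose first that the null $P$ and the alternative $Q$ are simple, and let $\tau$ be the first time their likelihood ratio reaches $\alpha^{-1}$. On the event $\{\tau=n\}$ the null density is at most $\alpha$ times the alternative density, so

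$$P[\tau<\infty]=\sum_n P[\tau=n]\le\alpha\sum_n Q[\tau=n]\le\alpha. \tag{1}$$

This argument is due to Wald (1945); see also Robbins (1970). Its martingale form is the inequality of Ville (1939).

With nuisance parameters, the established approach reduces the data by invariance until both hypotheses are simple (Cox, 1952; Hall et al., 1965; Lai, 1976). The work then lies in finding the likelihood ratio of the reduced data. Hendriksen et al. (2021) and Pérez-Ortiz et al. (2024) use its representation by right-Haar integrals. Wang and Ramdas (2025) give a detailed treatment of the one-sample problem. Grünwald and Koolen (2026) use sufficiency and noncentral $t$ densities for one-sided tests of a regression coefficient.

Lindon et al. (2023) identify $B_n$ as a ratio of multivariate $t$ densities, and then argue that the current $t$-statistic gives the same likelihood ratio as the whole sequence of $t$-statistics. The second step is delicate. Their Lemma A.3 asserts that the current statistic determines the earlier ones, but in the one-sample problem the samples $(1,2,3)$ and $(3,2,1)$ share a value of $t_3$ and have $t_2=3$ and $t_2=5$. The step can instead be justified by sufficiency (Hall et al., 1965; Pérez-Ortiz et al., 2024).

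The simplest earlier proof we know, and the closest to ours, is the scalar-outcome case of Lindon (2026, Theorem 1), a result that also covers vector outcomes. That proof shows that the direction of the residual is uniform under the null and has the angular central Gaussian law (Chikuse, 1990) under a mixture alternative. It identifies $B_n$ as the ratio of those densities, deduces the martingale property in the filtration of invariant events, and applies Ville's inequality.

We keep that mixture alternative and the expression of $B_n$ through two quadratic forms in the residual (Lindon, 2026, equation (5)). Such ratios are classical in fixed-$n$ invariant testing (Kariya and Eaton, 1977; King, 1980). We also borrow the summation in (1), and an idea from the fixed-$n$ theory of most powerful tests: a nuisance variance can be set to a level-dependent value to give a Neyman-Pearson region a convenient form (Lehmann and Stein, 1948). What we believe to be new is making this choice separately at each first rejection time. Doing so gives the termwise inequality in (1) without finding the likelihood ratio of the normalized data.

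## 3 Anytime-Valid Theory for Linear Models

### 3.1 Notation

Let $p\ge0$ and $d\ge1$, and consider observations

$$y_i=x_i'\beta+z_i'\delta+\sigma\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}N(0,1), \tag{2}$$

with parameter $\theta=(\beta,\delta,\sigma)\in\Theta=\mathbb R^p\times\mathbb R^d\times(0,\infty)$. The null set $\Theta_0$ is defined by $\delta=\delta_0$. We treat the covariates as an arbitrary fixed sequence. Random covariates independent of the error sequence, as in iid sampling from the model, are covered by conditioning on them.

Stack the first $n$ observations into $Y_n$, $X_n$ and $Z_n$, and put $W_n=[X_n,Z_n]$. Write $\mathcal C(A)$ for the column space of a matrix $A$ and $P_A$ for the orthogonal projection onto it. When $W_n$ has full column rank, let $\hat\delta_n$ be the least squares estimator of $\delta$, and set

$$e_n=\hat\delta_n-\delta_0,\qquad M_n=Z_n'(I-P_{X_n})Z_n,\qquad R_n=Y_n'(I-P_{W_n})Y_n .$$

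In the notation of Lindon et al. (2023), $M_n=\tilde Z_n'\tilde Z_n$ and $R_n=(n-p-d)s_n^2$.

### 3.2 Sequential $F$-Tests

Fix a symmetric positive definite $d\times d$ matrix $\Phi$ and define

$$B_n(Y_n;\delta_0)=\sqrt{\frac{\det\Phi}{\det(\Phi+M_n)}}\left(\frac{R_n+e_n'M_ne_n}{R_n+e_n'M_ne_n-e_n'M_n(\Phi+M_n)^{-1}M_ne_n}\right)^{\frac{n-p}{2}}. \tag{3}$$

We set $B_n=0$ if $W_n$ lacks full column rank or if $R_n+e_n'M_ne_n=0$. Dividing the top and bottom of the large fraction by $R_n$ gives equation (16) of Lindon et al. (2023). The two definitions therefore agree wherever theirs is defined, and (3) also makes sense at $n=p+d$.

**Theorem 3.1** (Lindon et al., 2023, Theorem 3.6). *For every $\alpha\in(0,1)$ and every $\theta\in\Theta_0$,*

$$\mathbb P_\theta\left[\exists n\in\mathbb N: B_n(Y_n;\delta_0)\ge\alpha^{-1}\right]\le\alpha. \tag{4}$$

The case $d=1$ is their covariate-adjusted sequential $t$-test. Taking reciprocals in (4) gives the first corollary below, and applying (4) at the true value of $\delta$ gives the second.

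**Corollary 3.2.** *The sequence $p_n=1/B_n(Y_n;\delta_0)$, with $1/0=\infty$, satisfies $\mathbb P_\theta[\exists n:p_n\le\alpha]\le\alpha$ for all $\theta\in\Theta_0$.*

**Corollary 3.3.** *The sets $C_n=\{v\in\mathbb R^d:B_n(Y_n;v)\le\alpha^{-1}\}$ satisfy $\mathbb P_\theta[\forall n:\delta\in C_n]\ge1-\alpha$ for all $\theta\in\Theta$.*

## 4 Gaussian Comparison Results

We first compare the probabilities that two Gaussian vectors fall in a cone. We then observe that, in residual coordinates, the samples on which the test first rejects at time $n$ form such a cone.

### 4.1 Two Gaussian Densities on a Cone

By a *cone* we mean a Borel set $K\subseteq\mathbb R^m\setminus\{0\}$ with $cK=K$ for every $c>0$. It need not be convex. For a positive definite $m\times m$ matrix $\Sigma$ and $u\ne0$, let

$$L_\Sigma(u)=\frac1{\sqrt{\det\Sigma}}\left(\frac{u'u}{u'\Sigma^{-1}u}\right)^{m/2}.$$

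**Lemma 4.1.** *Let $U\sim N(0,I_m)$, $V\sim N(0,\Sigma)$ and $\alpha>0$. If $L_\Sigma\ge\alpha^{-1}$ on a cone $K$, then*

$$\mathbb P[U\in K]\le\alpha\,\mathbb P[V\in K].$$

*Proof.* Choose $c>0$ so that $c^m\sqrt{\det\Sigma}=\alpha$. The densities $f$ of $U$ and $g$ of $cV$ then satisfy

$$f(u)=(2\pi)^{-m/2}e^{-u'u/2},\qquad \alpha g(u)=(2\pi)^{-m/2}e^{-u'\Sigma^{-1}u/(2c^2)}.$$

Since $\alpha L_\Sigma(u)=\left(c^2u'u/u'\Sigma^{-1}u\right)^{m/2}$, we have

$$L_\Sigma(u)\ge\alpha^{-1}\iff u'u\ge u'\Sigma^{-1}u/c^2\iff f(u)\le\alpha g(u). \tag{5}$$

Hence $\mathbb P[U\in K]\le\alpha\,\mathbb P[cV\in K]=\alpha\,\mathbb P[V\in K]$, where the equality holds because $K$ is a cone. □

### 4.2 Sequential $F$-Tests via First Rejection Times

Replacing $y_i$ by $y_i-z_i'\delta_0$, we may assume $\delta_0=0$. We write $B_n(y)$ for the statistic (3) evaluated at $y\in\mathbb R^n$. The next lemma is an algebraic rewriting of (3), verified in Appendix A.1.

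**Lemma 4.2.** *Suppose $W_n$ has full column rank. Let $m=n-p$, let the columns of the $n\times m$ matrix $H$ be an orthonormal basis of $\mathcal C(X_n)^\perp$, and put*

$$T=H'Z_n,\qquad \Sigma=I_m+T\Phi^{-1}T'.$$

*Then $B_n(y)=L_\Sigma(H'y)$ if $H'y\ne0$, and $B_n(y)=0$ otherwise.*

*Proof of Theorem 3.1.* Draw a single vector $\xi\sim N(0,\Phi^{-1})$ independently of the errors. Define a comparison sequence $y_i^*=z_i'\xi+\varepsilon_i$, and let $Y_n^*$ hold its first $n$ terms. Let

$$A_n=\left\{y\in\mathbb R^n: B_n(y)\ge\alpha^{-1}\text{ and }B_k(y_1,\dots,y_k)<\alpha^{-1}\text{ for all }k<n\right\}$$

be the set of samples whose first rejection occurs at time $n$. We claim that

$$\mathbb P_\theta[Y_n\in A_n]\le\alpha\,\mathbb P[Y_n^*\in A_n]. \tag{6}$$

If $W_n$ lacks full column rank then $A_n$ is empty. Otherwise take $H$, $T$ and $\Sigma$ from Lemma 4.2, and let $K=\{u:Hu\in A_n\}$.

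For $c>0$ and $a\in\mathbb R^p$, replacing $y$ by $cy+X_na$ multiplies $\hat\delta_k$ by $c$ and $R_k$ by $c^2$ at every $k\le n$ where they are defined. By (3) it changes none of $B_1,\dots,B_n$, so it does not affect membership of $A_n$. In particular $K$ is closed under positive scaling. Also, since $y-HH'y\in\mathcal C(X_n)$,

$$y\in A_n\iff H'y\in K. \tag{7}$$

For $u\in K$, Lemma 4.2 applied to $y=Hu$ shows that $u\ne0$ and $L_\Sigma(u)\ge\alpha^{-1}$. Finally, $H'X_n=0$ and $H'H=I_m$ give

$$H'Y_n/\sigma\sim N(0,I_m),\qquad H'Y_n^*\sim N(0,\Sigma).$$

Lemma 4.1 and (7) now yield (6).

A sequence has at most one first rejection time, so the events $\{Y_n^*\in A_n\}$ are disjoint. Therefore

$$\mathbb P_\theta\left[\exists n:B_n(Y_n)\ge\alpha^{-1}\right]=\sum_n\mathbb P_\theta[Y_n\in A_n]\le\alpha\sum_n\mathbb P[Y_n^*\in A_n]\le\alpha.\qquad\square$$

### 4.3 Recovering the Martingale

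Theorem 3.1 is now proved. The martingale property behind the earlier proofs is useful for other purposes, and it too follows from (5). Call a Borel set $A\subseteq\mathbb R^n$ *invariant* if it is preserved by every map $y\mapsto cy+X_na$ with $c>0$. Let $\mathcal I_n$ be the $\sigma$-field of events $\{Y_n\in A\}$ with $A$ invariant. We continue to take $\delta_0=0$.

**Proposition 4.3** (compare Lindon, 2026, Theorem 1). *Suppose $W_{n_0}$ has full column rank. For $\theta\in\Theta_0$, $n\ge n_0$ and invariant $A\subseteq\mathbb R^n$,*

$$\mathbb E_\theta\left[B_n(Y_n)\mathbf 1\{Y_n\in A\}\right]=\mathbb P[Y_n^*\in A]. \tag{8}$$

*Consequently $(B_n)_{n\ge n_0}$ is a nonnegative martingale of mean one with respect to $(\mathcal I_n)$.*

Appendix A.2 contains the proof.

## 5 Discussion

The time-uniform guarantee of the sequential $F$-test rests on the equivalence (5). At time $n$, the test is an ordinary Neyman-Pearson test between two Gaussian laws for the residual. The first has identity covariance. The second is the residual law of the comparison sequence, with its covariance multiplied by

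$$c_n^2=\left(\frac{\alpha^2\det\Phi}{\det(\Phi+M_n)}\right)^{1/(n-p)}.$$

This interprets a constant that already appears in the closed-form confidence sets of Lindon et al. (2024, Corollary 3.5).

Changing the alternative with $n$ would ordinarily break Wald's argument, because the probabilities on the right of (1) would come from different laws and could sum to more than one. Here the alternatives differ only in scale, so they all assign the same distribution to the first rejection time.

The argument is specific to a scalar outcome and a centered Gaussian mixture, which is the setting of Theorem 3.1. General mixtures, vector outcomes and growth-rate optimality are treated by the invariance theory reviewed in Section 2.

## A Appendix

### A.1 Proof of Lemma 4.2 - $B_n$ as a ratio of quadratic forms

*Proof.* Drop the subscript $n$. Since $HH'=I-P_X$, we have $T'T=M$. Write the least squares fit as $y=X\hat\beta+Z\hat\delta+r$, where $X'r=0$, $Z'r=0$ and $r'r=R$. Then $u:=H'y=T\hat\delta+H'r$. From $HH'r=r$ we get $T'H'r=Z'r=0$ and $\|H'r\|^2=R$. Hence

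$$u'u=R+\hat\delta'M\hat\delta,\qquad T'u=M\hat\delta .$$

Next, $\Sigma T=T\Phi^{-1}(\Phi+M)$, so $\Sigma T(\Phi+M)^{-1}T'=\Sigma-I_m$. This is the Woodbury identity $\Sigma^{-1}=I_m-T(\Phi+M)^{-1}T'$, and it gives

$$u'\Sigma^{-1}u=R+\hat\delta'M\hat\delta-\hat\delta'M(\Phi+M)^{-1}M\hat\delta .$$

Sylvester's identity $\det(I+AB)=\det(I+BA)$ gives $\det\Sigma=\det(\Phi+M)/\det\Phi$. Substituting into (3) proves the lemma for $u\ne0$. If $u=0$ then $R+\hat\delta'M\hat\delta=0$, and $B_n(y)=0$ by definition. □

### A.2 Proof of Proposition 4.3 - The martingale property

*Proof.* The equivalences in (5) also hold with all three inequalities reversed, and hence so does Lemma 4.1 with both of its inequalities reversed. Given a cone $K$ and $\lambda>1$, partition $K$ into the cones

$$K_j=\{u\in K:\lambda^j\le L_\Sigma(u)<\lambda^{j+1}\},\qquad j\in\mathbb Z.$$

The two forms of the lemma place $\mathbb P[V\in K_j]$ between $\lambda^j\,\mathbb P[U\in K_j]$ and $\lambda^{j+1}\,\mathbb P[U\in K_j]$. The quantity $\mathbb E[L_\Sigma(U)\mathbf 1\{U\in K_j\}]$ lies between the same bounds, so each of the two is at most $\lambda$ times the other. Summing over $j$ and letting $\lambda\downarrow1$ gives

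$$\mathbb E[L_\Sigma(U)\mathbf 1\{U\in K\}]=\mathbb P[V\in K].$$

For invariant $A$, take $K=\{u\ne0:Hu\in A\}$, $U=H'Y_n/\sigma$ and $V=H'Y_n^*$. The equivalence (7) holds for $A$ whenever $H'y\ne0$, and $U$ and $V$ are almost surely nonzero. Since $B_n(Y_n)=L_\Sigma(U)$ almost surely by Lemma 4.2, we obtain (8).

Taking $A=\mathbb R^n$ shows that $B_n$ has mean one. If $A$ is invariant then so is $A\times\mathbb R$, so $\mathcal I_n\subseteq\mathcal I_{n+1}$. Applying (8) to both sets gives

$$\mathbb E_\theta[B_{n+1}\mathbf 1\{Y_n\in A\}]=\mathbb P[Y_n^*\in A]=\mathbb E_\theta[B_n\mathbf 1\{Y_n\in A\}].$$

As $B_n$ is $\mathcal I_n$-measurable, this is the martingale property. □
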